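\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\bL}{\bar{\mathcal{L}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\pn}[1]{\mathbb{P}^{#1}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\G}{\mathrm{Grass}}

\title{Constrained Pole Placement for Generic Systems:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Rosenthal and Wang showed that, over an algebraically closed
field, a generic system with $n$ states is generically pole assignable
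by feedback from a linear space $\cL$ exactly when $\dim\cL\geq n$. For
$\dim\cL=n$ its characteristic map is finite, with the same degree as
the closure of $\cL$ in a Grassmannian. This paper gives a short,
self-contained proof in every characteristic. The substitution $s=t^n$
reduces the key step to the fact that $\K[t]$ has no zero divisors.
\end{abstract}

\section{Introduction and motivating examples}

Fix an algebraically closed field $\K$ and integers $m,n\geq 1$. Matrices
$E,A\in\Mat_{n\times n}$ and $B,H\in\Mat_{n\times m}$ over $\K$ determine
a system
\begin{equation}\label{sys}
  Ex_{k+1}+Ax_k+Hu_{k+1}+Bu_k=0 .
\end{equation}
Under the feedback $u_k=Fx_k$ its poles become the roots of
\begin{equation}\label{closed}
  c_F(s):=\det\,[\,s(E+HF)+(A+BF)\,].
\end{equation}

\begin{prob}\label{problem}
Let $\cL\subset\Mat_{m\times n}$ be a linear subspace and let
$\varphi\in\K[s]$ be monic of degree $n$. Find $F\in\cL$ such that $c_F$
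is a nonzero scalar multiple of $\varphi$.
\end{prob}

The system is \emph{arbitrarily pole assignable} in $\cL$ if a solution
exists for every $\varphi$, and \emph{generically pole assignable} if one
exists for generic $\varphi$. Throughout, ``generic'' means ``in a
nonempty Zariski open set''. Two classical questions have this form.

\begin{exmp}
Static output feedback is the case $E=I_n$, $H=0$,
$\cL=\{KC\mid K\in\Mat_{m\times p}\}$, where $C$ is the output matrix.
For $\K=\C$, $n=mp$ and generic $A,B,C$, Brockett and Byrnes~\cite{BB}
proved that each $\varphi$ is assigned by $\deg\G(m,\C^{m+p})$ feedback
laws, counted with multiplicity.
\end{exmp}

\begin{exmp}
Matrix extension is the case $m=n$, $E=B=I_n$, $H=0$.
Friedland~\cite{Fr} solved it for the space of diagonal matrices. For
$\K=\C$ and generic $A$, Helton, Rosenthal and Wang~\cite{HRW} proved
that generic pole assignability holds precisely when $\dim\cL\geq n$ and
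the trace does not vanish identically on $\cL$.
\end{exmp}

Problem~\ref{problem} was posed by Kim, Rosenthal and
Wang~\cite{KRW99,KRW04}. Their main theorem \cite[Theorem~2.6]{KRW99}
concerns the situation where all four matrices $E,A,B,H$ are generic. It
shows that $\dim\cL\geq n$ is then the only condition, and it counts the
solutions when $\dim\cL=n$. We reprove it in full as Theorem~\ref{main}.

The framework is not new. The compactification goes back to~\cite{BB},
the use of a central projection to Wang~\cite{Wang}, and the coincidence
set is the one used in~\cite{Ro,KRW99}. The difficulty is to show that
the identical vanishing of the closed loop determinant imposes a full
$n+1$ conditions on the system. In~\cite{KRW99} this count is referred to
an argument for dynamic compensators \cite[Lemma~5.3]{Ro}. It could also
be deduced from Waterhouse's theorem~\cite{Wat} that the singular
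$n\times n$ pencils have codimension $n+1$, or from the dimensions of the
sets of pencils with given Kronecker form~\cite{DE}.

The proof below needs none of these results. It differs from that
of~\cite{KRW99} in two places.
\begin{enumerate}
\item We do not study the singular pencils. We write down a linear space
  of dimension $n+1$ that avoids them (Lemma~\ref{pencils}).
\item The case $\dim\cL>n$ follows by passing to a subspace of $\cL$.
  This removes the computation of the dimension of the base locus, the
  choice of an auxiliary center, and the factorization into two
  projections.
\end{enumerate}
The first step applies two familiar ideas. Multiplication in a field
extension is the classical source of linear spaces of invertible
matrices. One such space bounds the dimension of a family of singular
matrices; see~\cite{Wig} for a recent account of this principle for
linear families.

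Section~\ref{Sec-compact} sets up the characteristic map.
Section~\ref{Sec-main} proves the theorem, and adds that a generic system
is even arbitrarily pole assignable once $\dim\cL>n$.
Section~\ref{Sec-generic} is independent of that proof and concerns the
generic degree $n(n-1)^{n-1}$ stated in \cite[Theorem~4.1]{KRW99}, for
$m=n=\dim\cL$ in characteristic zero. Using B\'ezout's theorem in place
of a blow-up, we show that this value is correct for $2\leq n\leq4$ and is
a strict upper bound for $n\geq5$.

\section{Compactification and the characteristic map}\label{Sec-compact}

A \emph{pencil} is a matrix whose entries are polynomials in $s$ of degree
at most one. We identify the system~\eqref{sys} with the
$n\times(m+n)$ pencil
\[
  P=[\,-sH-B\quad sE+A\,].
\]
Every pencil of this size occurs, so the systems form a vector space
$\K^q$ with $q=2n(m+n)$.

Represent a point of $\G(m,\K^{m+n})$ as the row space of an
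$m\times(m+n)$ matrix $V$ of rank $m$. The maximal minors
$z=(z_0,\ldots,z_N)$ of $V$ give the Pl\"ucker embedding in $\pn{N}$. Let
$z_0$ be the minor on the first $m$ columns. The map $F\mapsto[I_m\ F]$
identifies $\Mat_{m\times n}$ with the chart $z_0\neq0$ of the
Grassmannian. The closure $\bL$ of $\cL$ is therefore an irreducible
projective variety of dimension $\dim\cL$, and its boundary
\[
  \partial\cL:=\bL\setminus\cL=\bL\cap\{z_0=0\}
\]
is closed and of smaller dimension.

Laplace expansion along the first $m$ rows gives
\begin{equation}\label{laplace}
  \det\begin{bmatrix}V\\ P\end{bmatrix}
  =\ell_0(z)+\ell_1(z)s+\cdots+\ell_n(z)s^n,
\end{equation}
where the $\ell_i$ are linear forms whose coefficients depend polynomially
on $P$. For $V=[I_m\ F]$ the left side equals $c_F(s)$, by the Schur
complement formula. Let $\cZ\subset\pn{N}$ be the common zero set of
$\ell_0,\ldots,\ell_n$. The \emph{characteristic map} of the system is
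\begin{equation}\label{chi}
  \chi:\ \bL\setminus\cZ\longrightarrow\pn{n},\qquad
  z\longmapsto(\ell_0(z):\cdots:\ell_n(z)).
\end{equation}
Here $\pn{n}$ is the space of nonzero polynomials of degree at most $n$ up
to scale, and the monic polynomials of degree $n$ form an affine chart in
it. The solutions of Problem~\ref{problem} are the points of
$\chi^{-1}(\varphi)$ that lie in $\cL$.

The following property of central projections is standard
(compare~\cite{Mu}). We include a proof valid in every characteristic.
The mapping degree is the degree of the extension of function fields.

\begin{lem}\label{projection}
Let $X\subset\pn{N}$ be an irreducible projective variety of dimension
$d$, and let $\lambda_0,\ldots,\lambda_d$ be linear forms with no common
zero on $X$. Then $(\lambda_0:\cdots:\lambda_d):X\to\pn{d}$ is finite and
surjective, of mapping degree $\deg X$.
\end{lem}

\begin{proof}
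Let $R$ be the homogeneous coordinate ring of $X$ and let
$S=\K[\lambda_0,\ldots,\lambda_d]\subset R$. By the Nullstellensatz,
$R_j=\sum_i\lambda_iR_{j-1}$ for large $j$, so $R$ is a finite
$S$-module. Hence $\dim S=\dim R=d+1$, the $\lambda_i$ are algebraically
independent, and the map is finite and surjective.

The fraction fields of $R$ and $S$ arise from the function fields of $X$
and $\pn{d}$ by adjoining the transcendental element $\lambda_0$. So the
mapping degree is the rank $r$ of $R$ over $S$. Choose a free graded
submodule $R'\subset R$ of rank $r$, and a nonzero homogeneous $g\in S$
annihilating $R/R'$. From $gR\subset R'\subset R$ we get
$\dim_\K R_j\sim r\,j^d/d!$, which says that $\deg X=r$.
\end{proof}

\section{Nonsingular pencils and the main theorem}\label{Sec-main}

We first illustrate the construction on which the proof rests.

\begin{exmp}
For $n=3$ consider the four-dimensional space of pencils
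\[
  \begin{bmatrix}
    a_0+a_3s & a_2s & a_1s\\
    a_1 & a_0+a_3s & a_2s\\
    a_2 & a_1 & a_0+a_3s
  \end{bmatrix}.
\]
With $s=t^3$, the columns express $a,\,at,\,at^2$ in terms of $1,t,t^2$,
where $a=a_0+a_1t+a_2t^2+a_3t^3$. They are independent over $\K[s]$
unless $a=0$.
\end{exmp}

\begin{lem}\label{pencils}
There is a linear space $\cM$ of $n\times n$ pencils, of dimension $n+1$,
such that $\det M\neq0$ in $\K[s]$ for every nonzero $M\in\cM$.
\end{lem}

\begin{proof}
Put $s=t^n$, so that $\K[t]$ is a free $\K[s]$-module with basis
$1,t,\ldots,t^{n-1}$. For $a\in\K[t]$ of degree at most $n$, let $M_a$ be
the matrix of multiplication by $a$. It is a pencil, because
$\deg(at^j)<2n$ for $j<n$. If $a\neq0$, then multiplication by $a$ is
injective, so $\det M_a\neq0$. Let $\cM$ be the image of the injective
linear map $a\mapsto M_a$.
\end{proof}

The next lemma uses three textbook facts (see~\cite[Chapter~1]{Sh}).
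\begin{enumerate}
\item[(a)] A closed cone in $\K^q$ that meets some linear subspace of
  dimension $k$ only in the origin has dimension at most $q-k$.
\item[(b)] If all fibers of a morphism $Y\to X$ have dimension at most
  $e$, then $\dim Y\leq\dim X+e$. The closure of the image of any
  morphism defined on $Y$ has dimension at most $\dim Y$.
\item[(c)] If $X$ is projective, then the projection $X\times\K^q\to\K^q$
  maps closed sets to closed sets.
\end{enumerate}

\begin{lem}\label{nondeg}
Let $X\subset\G(m,\K^{m+n})$ be a closed subset of dimension at most $n$.
Then $\cZ\cap X=\emptyset$ for a generic system.
\end{lem}

\begin{proof}
By~\eqref{laplace} the set
\[
  \cS:=\left\{(V,P)\in X\times\K^q\ \middle|\
  \det\begin{bmatrix}V\\ P\end{bmatrix}=0\text{ in }\K[s]\right\}
\]
is closed, and its fiber over a point $V\in X$ is a cone in $\K^q$.
Complete $V$ to an invertible matrix by a constant $n\times(m+n)$ matrix
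$W$. For nonzero $M\in\cM$,
\[
  \det\begin{bmatrix}V\\ MW\end{bmatrix}
  =\det M\cdot\det\begin{bmatrix}V\\ W\end{bmatrix}\neq0 .
\]
So the fiber meets the $(n+1)$-dimensional space $\cM W\subset\K^q$ only
in the origin. By (a) and (b), $\dim\cS\leq n+(q-n-1)<q$. The systems
with $\cZ\cap X\neq\emptyset$ form the image of $\cS$ in $\K^q$, which is
a proper closed subset by (b) and (c).
\end{proof}

The main theorem is now immediate.

\begin{thm}[Kim, Rosenthal and Wang]\label{main}
Let $\K$ be algebraically closed and let $\cL\subset\Mat_{m\times n}$ be
any linear subspace. The following are equivalent:
\begin{enumerate}
\item $\dim\cL\geq n$;
\item the map $\chi$ of~\eqref{chi} is surjective for generic $E,A,B,H$;
\item the system~\eqref{sys} is generically pole assignable in $\cL$ for
  generic $E,A,B,H$.
\end{enumerate}
If $\dim\cL=n$, then for generic $E,A,B,H$ one has
$\cZ\cap\bL=\emptyset$, and $\chi:\bL\to\pn{n}$ is a finite morphism of
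mapping degree $\deg\bL$.
\end{thm}

\begin{proof}
If $\dim\cL<n$, then by (b) the image of $\chi$ is not dense for any
system, so statements 2 and 3 fail.

If $\dim\cL=n$, then Lemma~\ref{nondeg} gives $\cZ\cap\bL=\emptyset$ for a
generic system. By Lemma~\ref{projection}, $\chi$ is finite and surjective
of mapping degree $\deg\bL$. Every $\varphi$ outside $\chi(\partial\cL)$,
a closed set of dimension less than $n$, has a preimage in $\cL$. Thus
statements 2 and 3 hold.

If $\dim\cL>n$, choose a subspace $\cL_0\subset\cL$ of dimension $n$. Then
$\bL_0\subset\bL$, and the characteristic map of $\cL_0$ is a restriction
of $\chi$. Statements 2 and 3 hold for $\cL_0$, and hence for $\cL$.
\end{proof}

A preimage under $\chi$ may lie on the boundary, where it is not a
feedback law. One more dimension removes this defect.

\begin{cor}\label{arbitrary}
If $\dim\cL>n$, then for a generic system every polynomial of degree at
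most $n$ equals $c_F$ for some $F\in\cL$. In particular, a generic system
is arbitrarily pole assignable in $\cL$.
\end{cor}

\begin{proof}
We may assume $\dim\cL=n+1$. By Lemma~\ref{nondeg} with $X=\partial\cL$,
the forms $z_0,\ell_0,\ldots,\ell_n$ of a generic system have no common
zero on $\bL$. By Lemma~\ref{projection} they map $\bL$ onto $\pn{n+1}$. A
preimage of $(1:b_0:\cdots:b_n)$ has $z_0\neq0$, so it is a matrix
$F\in\cL$, and $c_F=\sum_ib_is^i$.
\end{proof}

The inequality must be strict. If $m=n=1$, $\cL=\K$ and $H(EB-AH)\neq0$,
then the polynomial $s+B/H$ cannot be assigned.

\section{The degree of $\bL$ for a generic subspace}\label{Sec-generic}

Assume now that $\K$ has characteristic zero and that
$m=n=\dim\cL\geq2$. According to \cite[Theorem~4.1]{KRW99}, the generic
and the maximal value of $\deg\bL$ are both $n(n-1)^{n-1}$. This holds
only for $n\leq4$. The journal version~\cite{KRW04} announces upper bounds
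for the general situation, and we claim no priority for the correction.
Our purpose is to give a short argument.

Besides B\'ezout's theorem we use its refinement
\cite[Example~12.3.1]{Fu}: the common zero set in $\pn{n}$ of forms of
positive degrees $d_1,\ldots,d_n$ has at most $d_1\cdots d_n$ irreducible
components.

\begin{thm}\label{degree}
Let $\K$ be algebraically closed of characteristic zero, let $n\geq2$, and
let $\cL\subset\Mat_{n\times n}$ have dimension $n$. Then
\[
  \deg\bL\leq n(n-1)^{n-1}.
\]
Equality holds if and only if $\cL$ contains an invertible matrix and no
nonzero matrix of rank at most $n-2$. This condition holds for generic
$\cL$ if $n\leq4$, and for no $\cL$ if $n\geq5$.
\end{thm}

\begin{proof}
A generic linear space of codimension $n$ in $\pn{N}$ meets $\bL$
transversally in $\deg\bL$ points, all in $\cL$. Up to sign, the Pl\"ucker
coordinates of $[I_n\ F]$ are the minors of $F$ of sizes $0,\ldots,n$, and
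$\det F$ is the only one of size $n$. After eliminating it from all
equations but the first, the linear section is given by
\[
  \det F+g_1(F)=0,\qquad g_2(F)=\cdots=g_n(F)=0,
\]
where the $g_i$ are generic linear combinations of the minors of size less
than $n$. Homogenize these equations to degrees $n,n-1,\ldots,n-1$ on
$\mathbb{P}(\K\oplus\cL)=\pn{n}$. On the hyperplane at infinity
$\mathbb{P}(\cL)=\pn{n-1}$ they become
\begin{equation}\label{infinity}
  \det F=0,\qquad h_2(F)=\cdots=h_n(F)=0,
\end{equation}
where the $h_i$ are generic linear combinations of the minors of size
$n-1$.

Suppose that the stated condition holds. Then $\det F=0$ defines a subset
of $\pn{n-1}$ of dimension $n-2$, on which the minors of size $n-1$ have
no common zero. Each $h_i$ in turn lowers the dimension, so
\eqref{infinity} has no solution. B\'ezout's theorem gives
$\deg\bL=n(n-1)^{n-1}$.

Suppose that the condition fails. A nonzero matrix in $\cL$ of rank at
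most $n-2$ solves~\eqref{infinity}. If instead $\det$ vanishes on all of
$\cL$, then \eqref{infinity} consists of only $n-1$ equations on
$\pn{n-1}$ and again has a solution. In both cases the zero set in
$\pn{n}$ has a component at infinity besides its $\deg\bL$ affine points.
Hence $\deg\bL+1\leq n(n-1)^{n-1}$.

Finally, the matrices of rank at most $n-2$ form a closed cone of
codimension $4$ in $\Mat_{n\times n}$. A generic subspace of dimension
$n\leq4$ meets this cone only in the origin and contains an invertible
matrix. By (a), every subspace of dimension $n\geq5$ contains a nonzero
point of the cone.
\end{proof}

The same matrices explain the discrepancy with~\cite{KRW99}. At a point at
infinity of rank at most $n-2$, all Pl\"ucker coordinates, homogenized to
degree $n$, vanish to order at least two. The base scheme there is
therefore not the complete intersection of a hyperplane with
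$\{\det F=0\}$ that is blown up in~\cite{KRW99}. Theorem~\ref{main} is not
affected.

\end{document}
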